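\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathrm{even}}
\newcommand{\od}{\mathrm{odd}}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Subpolynomial Stability of Multiparameter Barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Features computed from a barcode are robust to noise when the bottleneck distance is controlled by the interleaving distance. For multiparameter persistence modules that decompose into $n$ upset modules, the best known ratio between these distances is linear in $n$. We reduce it to $\exp(O(\sqrt{\log n\log\log n}))$, over every field and for every number of parameters. The same bound holds for other families of intervals and for signed barcodes. It gives a polynomial-time $n^{o(1)}$-approximation of the interleaving distance on the class of modules for which that distance was proved NP-hard. We also show that the ratio can have order at least $\sqrt{\log n}/\log\log n$. Thus the constant bound conjectured by Bjerkevik holds up to a subpolynomial factor, and some growing factor is necessary.
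\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many learning methods first replace each input by a summary and then apply a Lipschitz function to that summary. Distances to prototypes, and linear classifiers on Lipschitz features, are examples. The noise that such a method is guaranteed to tolerate is its margin divided by the Lipschitz constant of the whole pipeline. The learner controls the constant of the second step. The constant of the first step is a property of the summary, and one needs to know how it grows as the summaries become richer.

Persistent homology turns filtered data into a persistence module, whose summands form its barcode. Modules are compared with the interleaving distance $d_I$. Over prime fields this is the largest distance that is stable under uniform perturbations of the filtering function \citep{lesnick2015}. Barcodes are compared with the bottleneck distance $d_B$. With one parameter the two distances agree, so passing to the barcode costs nothing \citep{ceh2007, chazal2009, lesnick2015}. With several parameters, such as scale and density, they differ, and for arbitrary intervals no bound on $d_B/d_I$ is possible \citep[Example 9.1]{bl2018}. The basic remaining case is that of direct sums of $n$ upset modules. There the worst ratio was known to lie between $3$ and $O(n)$. \citet[Section 6]{bjerkevik2023} conjectured that it is bounded. He proposed a matrix form of this statement as an important open problem, because it bears on the stability of decompositions, on invariants from relative homological algebra, and on the complexity of approximating $d_I$.

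Our main result is that the ratio grows more slowly than every power of $n$. If $M$ and $N$ are direct sums of $n$ upset modules in total, then
\[
d_B(M,N)\leq \exp\left((2+o(1))\sqrt{\ln n\,\ln\ln n}\right) d_I(M,N)
\]
(Theorem~\ref{thm:stability}). The bound does not depend on the field or on the number of parameters. It also holds for intervals with a least element. We deduce it from a theorem on the zero patterns of a matrix and its inverse (Theorem~\ref{thm:matrix}). The main step is a change of basis, built from a binary search tree of projections, that makes the nonzero entries of both matrices compatible with a prescribed order (Lemma~\ref{lem:order}). Consequences include subpolynomial stability bounds for barcode features and signed barcodes, and a subpolynomial approximation algorithm for $d_I$ on staircase decomposable modules (Corollaries~\ref{cor:features}, \ref{cor:algorithm} and~\ref{cor:signed}). To complement the upper bound, we show that the ratio is unbounded already for two parameters (Proposition~\ref{prop:lower} and Corollary~\ref{cor:lower}). We do not determine its exact order of growth.

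\subsection{Related work}
\label{subsec:related}

\citet{bjerkevik2021} proved that $d_B\leq(2m-1)d_I$ for rectangle decomposable modules with $m$ parameters, and gave an example with ratio $3$. His proof orders the summands so that a certain matrix becomes triangular. For upsets a suitable order need not exist. \citet{bjerkevik2023} proved that $\eps$-interleaved modules of pointwise dimension at most $r$ have a common $2r\eps$-refinement, and that this is nearly optimal for general modules. For upset decomposable modules $r$ is the number of summands, which gives the linear bound that we improve. \citet{nehme2026} compared $d_B$ with the related pruning distance on these modules and found the sharp constant $2r-1$. \citet{bb2018} related interleavings to zero patterns of inverse matrices. \citet{bbk2020} used this to show that, over finite fields, approximating $d_I$ within a factor below $3$ is NP-hard for staircase decomposable modules. \citet{os2024} and \citet{boos2024} proved bottleneck stability for signed barcodes from free and hook resolutions, with constants depending on $m$. \citet{loiseaux2023} used signed barcodes as features for learning.

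Several of our tools are classical. Cutting an isomorphism with an idempotent supported near the cut comes from bounded $K$-theory \citep{pedersen1984}. Treating a space one family of separated clusters at a time is familiar from work on finite asymptotic dimension; see \citet{bartels2003}. The directed ball growing in Lemma~\ref{lem:partition} follows \citet{lr1999} and \citet{seymour1995}.

\section{Background}
\label{sec:background}

\subsection{Persistence modules and barcodes}
\label{subsec:modules}

Fix a field $\F$. Give $\R^m$ the coordinatewise order and write $\one=(1,\dots,1)$. A \emph{persistence module} is a functor $M$ from $\R^m$ to $\F$-vector spaces. Its shift is defined by $M(\eps)_a=M_{a+\eps\one}$. For $\eps\geq0$ the structure maps give a morphism $\eta_\eps:M\to M(\eps)$.

\begin{definition}
An \emph{$\eps$-interleaving} between $M$ and $N$ is a pair of morphisms $f:M\to N(\eps)$ and $g:N\to M(\eps)$ with $g(\eps)f=\eta_{2\eps}$ and $f(\eps)g=\eta_{2\eps}$. The \emph{interleaving distance} $d_I(M,N)$ is the infimum of the $\eps\geq 0$ for which one exists.
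\end{definition}

An \emph{interval} is a nonempty subset $I\subseteq\R^m$ that is convex and connected with respect to the order. The module $\F_I$ equals $\F$ on $I$ and $0$ elsewhere, with identity maps inside $I$. We have $\F_I(\eps)=\F_{I(\eps)}$, where $I(\eps)=I-\eps\one$. An \emph{upset} is a set that contains every point above any of its points. A \emph{staircase} is a nonempty upset generated by finitely many points, called its corners. For a family $\II$ of intervals, a module is \emph{$\II$-decomposable} if it is a finite direct sum of modules $\F_I$ with $I\in\II$. The multiset of these intervals is its \emph{barcode}.

\begin{definition}
A \emph{$\delta$-matching} between two $\II$-decomposable modules is a partial bijection between their summands such that paired summands are $\delta$-interleaved and $\eta_{2\delta}$ vanishes on every unpaired summand. The \emph{bottleneck distance} $d_B$ is the infimum of the $\delta$ for which one exists.
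\end{definition}

Taking direct sums of interleavings shows that $d_I\leq d_B$.

\subsection{Monotone families of intervals}
\label{subsec:monotone}

Let $I^\uparrow$ be the upset generated by an interval $I$, and let $I^\Uparrow=I^\uparrow\setminus I$. By convexity $I^\Uparrow$ is an upset, and $\F_I=\F_{I^\uparrow}/\F_{I^\Uparrow}$. Write $I\preceq J$ if $I^\uparrow\subseteq J^\uparrow$ and $I^\Uparrow\subseteq J^\Uparrow$. In that case inclusion induces a \emph{canonical morphism} $\F_I\to\F_J$, which may be zero. Composites of canonical morphisms are canonical. For $\eps\geq0$ we have $I\preceq I(\eps)$, and the canonical morphism is $\eta_\eps$. Hence
\begin{equation}
\label{eq:mutual}
I\preceq J(\delta)\ \text{ and }\ J\preceq I(\delta)\quad\Longrightarrow\quad \F_I\text{ and }\F_J\text{ are $\delta$-interleaved.}
\end{equation}

\begin{definition}
A family $\II$ of intervals is \emph{monotone} if it is closed under $I\mapsto I(\eps)$ for all $\eps\in\R$ and has the following property. Whenever $I,J\in\II$ and $f:\F_I\to\F_J$ is nonzero, $I\preceq J$ and $f$ is a scalar multiple of the canonical morphism.
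\end{definition}

\begin{lemma}
\label{lem:examples}
The nonempty upsets form a monotone family. So do the intervals with a least element.
\end{lemma}

\begin{proof}
Let $f:\F_I\to\F_J$ be nonzero. Suppose $I,J$ are upsets and $f_a\neq0$. For $b\in I$, naturality at a common upper bound of $a$ and $b$ shows that $b\in J$ and $f_b=f_a$.

Suppose instead that $I$ has a least element $a$. Then $f$ is determined by $f_a$. So $f_a\neq0$, which gives $a\in J$ and $I^\uparrow\subseteq J^\uparrow$. If $b\in I^\Uparrow$, naturality along $a\leq b$ forces $b\notin J$. Hence $I\preceq J$, and $f$ is $f_a$ times the canonical morphism.
\end{proof}

A subfamily of a monotone family is monotone if it is closed under shifts. This covers staircases, half-open rectangles, the supports $\{a\}^\uparrow$ of free modules, and the hooks $\{a\}^\uparrow\setminus\{b\}^\uparrow$.

\subsection{Invertible matrices and their digraphs}
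\label{subsec:matrices}

We regard a nonzero matrix entry in column $x$ and row $y$ as going from $x$ to $y$.

\begin{definition}
Let $U,V$ be disjoint finite sets and let $A:\F^U\to\F^V$ be invertible. The digraph $G(A)$ has vertex set $U\sqcup V$ and an arc for each nonzero entry of $A$ and of $A^{-1}$. Let $d_A(x,y)$ be the least length of a directed walk from $x$ to $y$, or $\infty$ if there is none. Define
\[
c(A)=\min_{\sigma}\ \max_{u\in U}\ \max\{d_A(u,\sigma u),\,d_A(\sigma u,u)\},
\]
where $\sigma$ ranges over bijections $U\to V$. Let $C(n)$ be the maximum of $c(A)$ over invertible matrices with $1\leq|U|\leq n$.
\end{definition}

The strong components of $G(A)$ put $A$ and $A^{-1}$ in block triangular form. Their diagonal blocks are mutually inverse, so each component meets $U$ and $V$ equally often. This gives $C(n)\leq2n-1$. In this notation, the matrix conjecture of \citet[Section 6]{bjerkevik2023} says that $C(n)$ is bounded.

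We will also meet pairs of matrices that are only approximately inverse. The following form of Whitehead's lemma repairs them; compare \citet{milnor1971}.

\begin{lemma}
\label{lem:double}
Let $A:\F^U\to\F^V$ and $B:\F^V\to\F^U$ be any matrices. Put $E=1-BA$ and $E'=1-AB$, and let $U^*,V^*$ be new copies of $U,V$. Then
\[
\widetilde A=\begin{pmatrix}A(1+E)&-E'\\ E&B\end{pmatrix}:\F^U\oplus\F^{V^*}\to\F^V\oplus\F^{U^*}
\quad\text{has inverse}\quad
\begin{pmatrix}B&E\\ -E'&A(1+E)\end{pmatrix}.
\]
In particular, each arc of $G(\widetilde A)$ between a starred and an unstarred vertex comes from a nonzero entry of $E$ or $E'$.
\end{lemma}

\begin{proof}
Multiply the two square matrices, using $AE=E'A$ and $BE'=EB$.
\end{proof}

\subsection{Decompositions of digraphs}
\label{subsec:decompositions}

Write $\Gamma[Y]$ for the subgraph of a digraph $\Gamma$ induced on $Y$. The next lemma is a standard application of ball growing. We prove the form that we need.

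\begin{lemma}
\label{lem:partition}
Let $\Gamma$ be a digraph on a set $V$ of $n\geq2$ vertices, and let $h\geq1$ be an integer. There is a partition $V=V_1\sqcup\dots\sqcup V_h$, possibly with empty parts, with the following property. If $x,y$ lie in one strong component of some $\Gamma[V_i]$, then the distance in $\Gamma$ from $x$ to $y$ is at most $4n^{1/h}\log_2^2n$.
\end{lemma}

\begin{proof}
Let $\xi=n^{-1/h}/\log_2n\leq 1$ and $t=\lceil n^{1/h}\log_2^2n\rceil$, so that $(1+\xi)^t\geq2^{\xi t}\geq n$. We claim that from any $Y\subseteq V$ one can delete at most $\xi|Y|\log_2|Y|$ vertices so that every strong component of the remaining induced subgraph has diameter at most $2t$ in $\Gamma$.

We use induction on $|Y|$. If all distances in $\Gamma[Y]$ are at most $2t$, delete nothing. Otherwise there are $x,y\in Y$ such that the out-ball of radius $t$ about $x$ and the in-ball of radius $t$ about $y$, both taken in $\Gamma[Y]$, are disjoint. One of them has at most $|Y|/2$ vertices. Let $Y_0\subseteq\dots\subseteq Y_t$ be the balls of that kind with that center. Since $|Y_t|<(1+\xi)^t$, some $s<t$ satisfies $|Y_{s+1}|\leq(1+\xi)|Y_s|$. Delete $Y_{s+1}\setminus Y_s$. No remaining strong component meets both $Y_s$ and $Y\setminus Y_{s+1}$, so we may apply the claim to these two sets separately. The total number of deleted vertices is at most
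\[
\xi|Y_s|(1+\log_2|Y_s|)+\xi(|Y|-|Y_s|)\log_2|Y|\leq\xi|Y|\log_2|Y|.
\]

The claim deletes at most $n^{-1/h}|Y|$ vertices. Apply it to $V$, let $V_1$ be the vertices that are kept, and repeat on the deleted vertices. After $h-1$ applications at most $n^{1/h}\leq 2t$ vertices are left, and they form $V_h$. Finally, $2t\leq4n^{1/h}\log_2^2n$.
\end{proof}

\section{Stability of barcodes with the bottleneck distance}
\label{sec:stability}

In this section we prove that $C(n)=n^{o(1)}$, transfer this bound to barcodes, and then show that $C(n)$ is unbounded.

A nonzero term of $\det A$ gives a bijection along arcs of $G(A)$. The difficulty is that these arcs may have no short walk back. We will change $A$ repeatedly until every arc from $U$ to $V$ has one. Each change uses a total order on $U$. Given such an order, a \emph{route} in $G(A)$ is a sequence of steps, each of which is either an arc or a \emph{descent} from some $u\in U$ to some $u'\leq u$. The \emph{length} of a route is its number of arcs.

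\begin{lemma}
\label{lem:order}
Let $A:\F^U\to\F^V$ be invertible, where $U=\{u_1<\dots<u_n\}$, and put $K=2\lceil\log_2n\rceil+1$. There is an invertible $A':\F^U\to\F^V$ such that every arc $y\to x$ of $G(A')$ satisfies the following.
\begin{enumerate}
\item $d_A(y,x)\leq K$.
\item $G(A)$ has a route from $x$ to $y$ of length at most $K$, in which every descent ends at a vertex $u'$ with $d_A(u',x)\leq K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B=A^{-1}$ and let $e_i$ be the coordinate projection onto $u_i$. For $0\leq k\leq n$ let
\[
p_k=A(e_1+\dots+e_k)B,\qquad W_k=\im p_k=\operatorname{span}(Au_1,\dots,Au_k).
\]
For $v\in V$ define
\[
\alpha(v)=\min\{i: u_i\to v\},\qquad \omega(v)=\max\{i: v\to u_i\},
\]
with arcs taken in $G(A)$. Since $(AB)_{vv}=1$, some $i$ has $v\to u_i\to v$. So both numbers exist and $\alpha(v)\leq\omega(v)$.

We first replace $p_k$ by a projection with the same image and fewer entries. Split $V$ into
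\[
V_k^-=\{\omega\leq k\},\qquad V_k^0=\{\alpha\leq k<\omega\},\qquad V_k^+=\{\alpha>k\}.
\]
Then $\F^{V_k^-}\subseteq W_k\subseteq\F^{V_k^-\cup V_k^0}$. With respect to this splitting we therefore have
\[
p_k=\begin{pmatrix}1&*&*\\0&z_k&*\\0&0&0\end{pmatrix},\qquad\text{and we define}\qquad
\pi_k=\begin{pmatrix}1&0&0\\0&z_k&0\\0&0&0\end{pmatrix}.
\]
Since $p_k$ is idempotent, so are $z_k$ and $\pi_k$. Also
\[
W_k=p_k\big(\F^{V_k^-\cup V_k^0}\big)=\F^{V_k^-}\oplus\im z_k=\im\pi_k.
\]
It follows that $\pi_k$ maps every $W_l$ into itself. Indeed, it is the identity on $W_l$ when $l\leq k$, and its image lies in $W_l$ when $l\geq k$. The block form gives two further facts.
\begin{itemize}
\item[(a)] Both ends of a nonzero entry of $\pi_k$ have $\alpha\leq k$. Both ends of a nonzero entry of $1-\pi_k$ have $\omega>k$.
\item[(b)] Suppose $\pi_k$ or $1-\pi_k$ has a nonzero entry from $v$ to $v'\neq v$. Then $p_k$ does too, so $d_A(v,v')\leq2$. Moreover $v,v'\in V_k^0$, so $\alpha(v)\leq k<\omega(v')$. Hence there is a route of length $2$ from $v'$ back to $v$: take the arc to $u_{\omega(v')}$, descend to $u_{\alpha(v)}$, and take the arc to $v$.
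\end{itemize}

The projections $\pi_k$ need not commute, and we combine them along a tree. Take a binary search tree with leaves $1,\dots,n$ and depth at most $\lceil\log_2n\rceil$. Each internal node has a threshold $k$, and it separates the leaves $i\leq k$ below it from the leaves $i>k$ below it. Let $k_1,\dots,k_q$ be the thresholds on the path from the root to a leaf $i$. Put $\theta_s=\pi_{k_s}$ if $i\leq k_s$, and $\theta_s=1-\pi_{k_s}$ otherwise. Define
\[
\lambda_i=\theta_1\cdots\theta_q,\qquad\mu_i=\theta_q\cdots\theta_1.
\]
Applying $\pi_k^2+(1-\pi_k)^2=1$ at each internal node, from the leaves upward, gives $\sum_i\lambda_i\mu_i=1$.

The path to $i$ separates $i$ from each neighboring leaf. So $\pi_i$ is one of the factors if $i<n$, and $1-\pi_{i-1}$ is one of the factors if $i>1$. Every factor preserves every $W_l$, and $W_0=0$ and $W_n=\F^V$. Thus $\im\mu_i\subseteq W_i$ and $\lambda_iW_{i-1}=0$ for all $i$. Now set
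\[
A'=\sum_i\lambda_iAe_i,\qquad B'=\sum_ie_iB\mu_i.
\]
Then
\[
A'B'=\sum_i\lambda_i(p_i-p_{i-1})\mu_i=\sum_i\lambda_i\mu_i=1,
\]
so $A'$ is invertible with inverse $B'$.

Consider an arc $v\to u_i$ of $G(A')$. Expanding $e_iB\mu_i$ gives vertices $v=v_0,v_1,\dots,v_q$ such that $\theta_s$ has a nonzero entry from $v_{s-1}$ to $v_s$, and $v_q\to u_i$ is an arc of $G(A)$. By (b), these vertices lie on a walk from $v$ to $u_i$ of length at most $2q+1\leq K$. Some $v_s$ has $\alpha(v_s)\leq i$. This is automatic if $i=n$, and otherwise it follows from (a) applied to the factor $\pi_i$. Start at $u_i$, descend to $u_{\alpha(v_s)}$, take the arc to $v_s$, and use (b) to return through $v_{s-1},\dots,v_0$. This route has length at most $2s+1\leq K$.

Next consider an arc $u_i\to v$ of $G(A')$. Expanding $\lambda_iAe_i$ gives an arc $u_i\to v_q$ of $G(A)$ and vertices $v_q,\dots,v_0=v$ such that $\theta_s$ has a nonzero entry from $v_s$ to $v_{s-1}$. These lie on a walk from $u_i$ to $v$ of length at most $K$. Some $v_s$ has $\omega(v_s)\geq i$. This is automatic if $i=1$, and otherwise it follows from (a) applied to the factor $1-\pi_{i-1}$. Start at $v_0$, use (b) to return to $v_s$, take the arc to $u_{\omega(v_s)}$, and descend to $u_i$. This route also has length at most $K$.

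In both cases, each descent ends either on the forward walk or at a vertex with an arc to that walk. This gives the bound $K+1$ in (2).
\end{proof}

To use the lemma we must pay for the descents. For a family of well separated clusters, we can choose the order so that the relevant descents never move away from the cluster where the route began. Lemma~\ref{lem:partition} covers $V$ with few such families.

\begin{theorem}
\label{thm:matrix}
For every field and all integers $n\geq2$ and $h\geq1$,
\[
C(n)\leq13\,(2\lceil\log_2n\rceil+1)^h\,n^{1/h}\log_2^2n.
\]
In particular, $C(n)\leq\exp\big((2+o(1))\sqrt{\ln n\,\ln\ln n}\big)$.
\end{theorem}

\begin{proof}
The bound increases with $n$, and matrices of size one have $c(A)=1$. So let $A:\F^U\to\F^V$ be invertible with $|U|=n$. Write $d=d_A$ and $d(Y,x)=\min_{y\in Y}d(y,x)$. Let $K$ be as in Lemma~\ref{lem:order}, and put $R=K^h$.

Let $\Gamma$ be the digraph on $V$ with an arc $v\to v'$ whenever $d(v,v')\leq3R$. Take the partition $V_1,\dots,V_h$ from Lemma~\ref{lem:partition}, and call the strong components of $\Gamma[V_i]$ the clusters of $V_i$. If $v,v'$ lie in one cluster, then
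\begin{equation}
\label{eq:diam}
d(v,v')\leq12Rn^{1/h}\log_2^2n.
\end{equation}

We define matrices $A_0=A,A_1,\dots,A_h$. At step $i$, number the clusters $Z_1,Z_2,\dots$ of $V_i$ so that no arc of $\Gamma$ goes from a cluster to a later one. Thus
\begin{equation}
\label{eq:sep}
d(Z_a,x)>3R\qquad\text{whenever }a<j\text{ and }x\in Z_j.
\end{equation}
For $u\in U$, let $j(u)$ be the least $j$ with $d(Z_j,u)\leq R$, or $\infty$ if there is none. Order $U$ by increasing $j(u)$, then by increasing $d(Z_{j(u)},u)$ when $j(u)$ is finite, and break remaining ties arbitrarily. Let $A_i$ be the matrix that Lemma~\ref{lem:order} produces from $A_{i-1}$ and this order. By part (1) of that lemma, every arc $y\to x$ of $G(A_i)$ has $d(y,x)\leq K^i$.

Now let $y\to x$ be an arc of $G(A_h)$ with $x\in V$. Then $d(y,x)\leq R$, and we must bound $d(x,y)$. Suppose that $x$ lies in the cluster $Z_j$ of $V_i$. From here on we use the order and the numbering of step $i$.

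By part (1) of Lemma~\ref{lem:order}, $G(A_i)$ has a walk $y=y_0\to\dots\to y_q=x$ with $q\leq K^{h-i}$. Apply part (2) to each of its arcs and concatenate the results. This gives a route in $G(A_{i-1})$ from $x$ to $y$ with at most $K^{h-i+1}$ arcs. If a descent of this route ends at $u'$, then for some $s\geq1$,
\begin{equation}
\label{eq:near}
d(u',x)\leq d(u',y_s)+d(y_s,x)\leq(K+1)K^{i-1}+(q-1)K^i\leq2R.
\end{equation}

We follow the function $\phi=d(Z_j,\cdot)$ along the route. It starts at $\phi(x)=0$. Each arc raises it by at most $K^{i-1}$, so all the arcs together raise it by at most $R$. Consider a descent from $u$ to $u'$ with $\phi(u)\leq R$. Then $j(u')\leq j(u)\leq j$. If $j(u')<j$, then \eqref{eq:near} would give $d(Z_{j(u')},x)\leq3R$, contrary to \eqref{eq:sep}. So $j(u')=j(u)=j$, and the definition of the order gives $\phi(u')\leq\phi(u)$. By induction along the route, $\phi$ never exceeds $R$. In particular $d(Z_j,y)\leq R$, and \eqref{eq:diam} gives
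\[
d(x,y)\leq12Rn^{1/h}\log_2^2n+R\leq13K^hn^{1/h}\log_2^2n.
\]

Since $A_h$ is invertible, some term in the expansion of its determinant is nonzero. That term is a bijection $\sigma:U\to V$ for which each $u\to\sigma u$ is an arc of $G(A_h)$. This proves the first bound. For the second, take $h=\lceil\sqrt{\ln n/\ln K}\,\rceil$ and use $\ln K=\ln\ln n+O(1)$.
\end{proof}

We now pass from matrices to barcodes. If some intervals are bounded, the two matrices of an interleaving need not be inverse, or even square. Lemma~\ref{lem:double} deals with this.

\begin{theorem}
\label{thm:stability}
Let $\II$ be a monotone family of intervals in $\R^m$. If $M$ and $N$ are $\II$-decomposable with at most $n$ summands in total, then
\[
d_I(M,N)\leq d_B(M,N)\leq3C(n)\,d_I(M,N).
\]
The factor $3C(n)$ is at most $\exp\big((2+o(1))\sqrt{\ln n\,\ln\ln n}\big)$, uniformly in $m$, $\F$ and $\II$.
\end{theorem}

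\begin{proof}
Write $M=\bigoplus_{u\in U}\F_{I_u}$ and $N=\bigoplus_{v\in V}\F_{I_v}$, and let $(f,g)$ be an $\eps$-interleaving. Every nonzero component of $f$ or $g$ is a scalar multiple of a canonical morphism. Record these scalars in matrices $A$ and $B$, using the entry $0$ for each zero component. A nonzero entry from $x$ to $y$ in either matrix implies $I_x\preceq I_y(\eps)$.

Suppose $E=1-BA$ has a nonzero entry from $u$ to $u'$. Then either $u=u'$ or $(BA)_{u'u}\neq0$, and in both cases $I_u\preceq I_{u'}(2\eps)$. The component of $\eta_{2\eps}-g(\eps)f=0$ from $u$ to $u'$ is $E_{u'u}$ times the canonical morphism. So that canonical morphism is zero. The same holds for $E'=1-AB$.

Form $\widetilde A$ as in Lemma~\ref{lem:double}, and put $I_{x^*}=I_x$. Every arc $x\to y$ of $G(\widetilde A)$ has $I_x\preceq I_y(3\eps)$. If the arc joins a starred and an unstarred vertex, the canonical morphism $\F_{I_x}\to\F_{I_y}(3\eps)$ is zero.

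The matrix $\widetilde A$ has size at most $n$. So there is a bijection $U\sqcup V^*\to V\sqcup U^*$ whose pairs are joined in both directions by walks of length at most $C(n)$. Put $\delta=3C(n)\eps$. By \eqref{eq:mutual}, a pair of unstarred vertices gives two $\delta$-interleaved summands. If an unstarred vertex $x$ is paired with a starred one, then $x$ lies on a closed walk of length at most $2C(n)$ that visits a starred vertex. Composing the canonical morphisms along this walk shows that $\eta_{2\delta}$ vanishes on $\F_{I_x}$. The unstarred pairs therefore form a $\delta$-matching. Take the infimum over $\eps$ and apply Theorem~\ref{thm:matrix}.
\end{proof}

The robustness bound for barcode features is immediate.

\begin{corollary}
\label{cor:features}
Let $\II$ be monotone, and let $\Phi$ be a map from barcodes in $\II$ to a normed space that is $L$-Lipschitz for $d_B$. On $\II$-decomposable modules with at most $n$ summands each, $\Phi$ is Lipschitz for $d_I$ with constant $3C(2n)L=n^{o(1)}L$.
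\end{corollary}

Our next corollary concerns the class of modules used in the hardness proof of \citet{bbk2020}. It shows that, unless $\mathrm P=\mathrm{NP}$, no reduction to this class can establish a gap that grows polynomially with the number of summands. The bottleneck distance can also be computed for more general intervals \citep{dx2018}.

\begin{corollary}
\label{cor:algorithm}
Suppose $M$ and $N$ are given as direct sums of $n$ staircase modules in total, each specified by rational corners. Then $d_I(M,N)$ can be approximated within a factor $n^{o(1)}$ in deterministic polynomial time, even when the number of parameters is part of the input.
\end{corollary}

\begin{proof}
No $\eta_\delta$ vanishes on a staircase module. So matchings must pair all summands. By Lemma~\ref{lem:examples} and \eqref{eq:mutual}, $\F_I$ and $\F_J$ are $\delta$-interleaved exactly when $I\subseteq J(\delta)$ and $J\subseteq I(\delta)$. The first inclusion holds exactly when $\delta\geq\max_a\min_b\max_l(b_l-a_l)$, where $a$ and $b$ range over the corners of $I$ and $J$. Thus $d_B$ is the value of a bottleneck assignment problem whose costs are computable in polynomial time. Apply Theorem~\ref{thm:stability}.
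\end{proof}

A module that does not decompose into intervals can still be summarized through a resolution. An \emph{$\II$-resolution} of $M$ is a finite complex $0\to P_\ell\to\dots\to P_0\to M\to0$, with each $P_i$ $\II$-decomposable, that becomes exact on applying $\operatorname{Hom}(\F_I,-)$ for every $I\in\II$. For example, a finite free resolution of a finitely presented module is one for the family $\{a\}^\uparrow$. The barcodes of the sums $P_\ev$ and $P_\od$ form a \emph{signed barcode} of $M$. The reduction from signed barcodes to the terms of a resolution is due to \citet{os2024} and \citet{boos2024}. We carry it out with the standard contraction of a mapping cone.

\begin{corollary}
\label{cor:signed}
Let $\II$ be monotone. If $P$ and $Q$ are $\II$-resolutions of $M$ and $N$ with at most $n$ summands in total, then
\[
d_B(P_\ev\oplus Q_\od,\ P_\od\oplus Q_\ev)\leq33\,C(n)\,d_I(M,N).
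\]
\end{corollary}

\begin{proof}
Fix an $\eps$-interleaving. Say that a morphism $X\to Y(j\eps)$ has weight $j$. Weights add under composition, and $\tau=\eta_\eps$ has weight $1$ and commutes with all morphisms. Since $\II$ is closed under shifts, the comparison theorem for resolutions lifts the interleaving to chain maps $f,g$ of weight $1$. It also gives homotopies $s,t$ of weight $2$ with $\tau^2-gf=\partial s+s\partial$ and $\tau^2-fg=\partial t+t\partial$. On $P\oplus Q$ define
\[
D=\begin{pmatrix}-\tau\partial&0\\ f&\tau\partial\end{pmatrix},\qquad
H_0=\begin{pmatrix}-s&\tau g\\0&t\end{pmatrix},\qquad
Y=\begin{pmatrix}0&0\\ tf-fs&0\end{pmatrix}.
\]
Then $D^2=Y^2=0$ and $DH_0+H_0D=\tau^3+Y$, so $Y$ commutes with $D$. Hence $H_1=H_0(\tau^3-Y)$ satisfies $DH_1+H_1D=\tau^6$, and $H_1^2$ commutes with $D$. It follows that $H=H_1DH_1$ satisfies $H^2=0$ and $DH+HD=\tau^{12}$.

The morphism $\tau^{10}D+H$ has weight $11$, squares to $\tau^{22}$, and exchanges $P_\ev\oplus Q_\od$ with $P_\od\oplus Q_\ev$. So these two modules are $11\eps$-interleaved, and Theorem~\ref{thm:stability} applies.
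\end{proof}

It remains to show that the factor in Theorem~\ref{thm:stability} cannot be replaced by a constant. We construct a matrix that carries a large set of basis vectors along a chain of much smaller sets, with errors only on arcs that lie on no short closed walk.

\begin{proposition}
\label{prop:lower}
Over every field, $C(n)=\Omega(\sqrt{\log n}/\log\log n)$.
\end{proposition}

\begin{proof}
Fix an integer $r\geq6$, and put $w=\lceil3r\ln r\rceil$ and $\Sigma=(\Z/r)^w$. Let $Q$ be the permutation matrix of the cyclic shift on $\Z/r$. The matrix $\Pi=(1-Q)^{\otimes w}$ on $\F^\Sigma$ has unit diagonal and rank $(r-1)^w$. Factor it as $\Pi=\beta\gamma$ through a space $\F^\Lambda$ with $|\Lambda|=(r-1)^w$. Put $H=1-\Pi$. If $H$ has a nonzero entry from $z$ to $z'$, then $z'-z$ is a nonzero element of $\{0,1\}^w$.

Let $S=\Sigma^r$ and $T=\bigsqcup_{j=1}^rT_j$, where $T_j=\Sigma^{j-1}\times\Lambda\times\Sigma^{r-j}$. Then
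\begin{equation}
\label{eq:ratio}
|T|=r(1-1/r)^w|S|\leq|S|/r^2.
\end{equation}
Define $a:\F^S\to\F^T$ and $b:\F^T\to\F^S$ by their blocks
\[
a_j=H^{\otimes(j-1)}\otimes\gamma\otimes1^{\otimes(r-j)},\qquad
b_j=1^{\otimes(j-1)}\otimes\beta\otimes1^{\otimes(r-j)}.
\]
The sum $\sum_jb_ja_j$ telescopes, so $ba=1-e$ with $e=H^{\otimes r}$.

Let $G_0$ be the digraph on $S\sqcup T$ given by the nonzero entries of $a$ and $b$. A walk of length two from $S$ through $T_j$ changes each of the $r$ coordinates, except possibly the $j$th, by an element of $\{0,1\}^w$. Suppose $e$ has a nonzero entry from $s$ to $s'$. Every coordinate of $s'-s$ is then a nonzero element of $\{0,1\}^w$. In particular $s\neq s'$, so $G_0$ has a walk of length two from $s$ to $s'$. We claim that
\begin{equation}
\label{eq:return}
\text{every walk in $G_0$ from $s'$ to $s$ has length at least }2r-2.
\end{equation}
A shorter walk visits $T$ at most $r-2$ times, so it misses some $T_j$. The $j$th coordinate would then express $0\in\Sigma$ as a sum of at most $r-1$ elements of $\{0,1\}^w$, not all zero. This is impossible.

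Now let $U$ consist of a copy of $S$ at level $0$ and copies of $T$ at levels $1,\dots,r$. Let $V$ consist of copies of $T$ at levels $1,\dots,r$ and a copy of $S$ at level $r+1$. Put $p=ab$, and define $A:\F^U\to\F^V$ by the following blocks:
\begin{itemize}
\item $a$ from level $0$ to level $1$, and $b$ from level $r$ to level $r+1$;
\item $1-p$ from level $i$ to level $i$, for $1\leq i\leq r$;
\item $p$ from level $i$ to level $i+1$, for $1\leq i<r$.
\end{itemize}
Define $B:\F^V\to\F^U$ by the same rules with the order of the levels reversed. We have
\[
(1-p)a=ae,\qquad b(1-p)=eb,\qquad p(1-p)=aeb.
\]
Multiplying out with these identities shows that every block of $E=1-BA$ and of $E'=1-AB$ is an integer multiple of $e$, $ae$, $eb$ or $aeb$.

Form $\widetilde A$ as in Lemma~\ref{lem:double}. Each arc of $G(\widetilde A)$ changes the level by at most $3$. If we forget levels and stars, each arc gives a walk of length at most $6$ in $G_0$. An arc coming from $E$ or $E'$ gives a nonzero entry of $e$, with at most one arc of $G_0$ on either side of it.

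Suppose that $c=c(\widetilde A)\leq r/6$, and take a bijection attaining this value. If it paired a starred vertex with an unstarred one, some closed walk of length at most $2c$ would use an arc from $E$ or $E'$. The corresponding entry of $e$ would have a return walk of length at most $2+6(2c-1)\leq2r-4$, contrary to \eqref{eq:return}. So the copy of $S$ at level $0$ is paired with unstarred vertices of $V$ at levels at most $3c\leq r$. This gives $|S|\leq r|T|$, contrary to \eqref{eq:ratio}.

Hence $c(\widetilde A)>r/6$. The size of $\widetilde A$ is $2|S|+2r|T|\leq4r^{wr}=\exp(O(r^2\log^2r))$. Since $C$ is nondecreasing, the result follows.
\end{proof}

Finally, we realize these matrices with two parameters. The passage from matrices to staircases is due to \citet{bb2018} and \citet{bbk2020}; see also \citet[Section 6]{bjerkevik2023}. We write it as a directed version of the shifted Kuratowski embedding of \citet{bw2020}.

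\begin{corollary}
\label{cor:lower}
For every $n$ there are staircase decomposable modules $M,N$ over $\R^2$, with at most $n$ summands each, such that $d_I(M,N)\leq1$ and $d_B(M,N)\geq C(n)$.
\end{corollary}

\begin{proof}
Choose $A$ of size at most $n$ with $c(A)=C(n)$, and call this number $c$. Enumerate $U\sqcup V$ as $x_1,x_2,\dots$ and put $d'=\min(d_A,c)$. Let $I_x$ be the staircase whose $k$th corner is
\[
(3ck,-3ck)+d'(x_k,x)\one.
\]
Let $0\leq\delta\leq c$. The $k$th corner of $I_x$, translated by $\delta\one$, cannot lie above any corner of $I_y$ other than the $k$th. So $I_x\subseteq I_y(\delta)$ exactly when $d'(x_k,y)\leq d'(x_k,x)+\delta$ for all $k$. By the triangle inequality and the choice $x_k=x$, this is equivalent to $d'(x,y)\leq\delta$.

Put $M=\bigoplus_{u\in U}\F_{I_u}$ and $N=\bigoplus_{v\in V}\F_{I_v}$. Each arc $x\to y$ of $G(A)$ gives an inclusion $I_x\subseteq I_y(1)$, so $A$ and $A^{-1}$ define a $1$-interleaving. A $\delta$-matching with $\delta<c$ would be a bijection $U\to V$ whose pairs satisfy $d_A\leq\delta$ in both directions. This contradicts the definition of $c(A)$.
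\end{proof}

\begin{remark}
By Theorem~\ref{thm:stability} and Corollary~\ref{cor:lower}, the best stability constant for upset decomposable modules with $m=2$ and at most $n$ summands each lies between $C(n)$ and $3C(2n)$. It is therefore unbounded and subpolynomial. Our improvement on the linear bound is asymptotic, and we have not optimized constants. We do not know whether $C(n)$ is bounded by a power of $\log n$.
\end{remark}

\end{document}
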